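# A Short Convergence Proof for a Nonsmooth Global Quasi-Newton Method with Accurate Jacobian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof, using only calculus and linear algebra, of the main convergence theorem for the quasi-Newton method of Arias, Martínez and Pérez for nonlinear complementarity problems. If an infinite run accumulates at an R-regular solution, it converges to that solution, whatever the matrix update. If the Jacobian approximations also stay close enough to the Jacobian at the solution, full quasi-Newton steps are eventually taken. This closeness is used in the original proof but omitted from the original statement, and we show by example that it cannot be dropped. The companion theorem on stationary points is corrected and proved in the same way.

**Key words:** *nonlinear complementarity problems, quasi-Newton methods, line search, R-regularity, homogeneous functions*

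**Mathematics Subject Classification:** *90C33, 90C53*

## 1 Introduction

Given a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
Fix $\lambda\in(0,4)$. The function
$$\varphi(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b$$
of Kanzow and Kleinmichel [7] vanishes exactly when $a,b\ge0$ and $ab=0$. The solutions of the NCP are therefore the zeros of
$$\Phi(x)=\big(\varphi(x_i,F_i(x))\big)_{i=1}^n,\qquad\text{or of}\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

A Newton method with a line search on $\Psi$ is studied in [7]. Arenas, Martínez and Pérez [1] replace $F'(x^k)$ by a secant approximation $A_k$ and obtain a local method, which Arias, Martínez and Pérez [2] globalize. The main result of [2], Theorem 3.7, makes three assertions about a run that accumulates at an R-regular solution $x^*$:

1. The whole sequence converges to $x^*$.
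2. The quasi-Newton direction is eventually used.
3. The unit step is eventually accepted.

The proof in [2] applies Theorem 2.3 of that paper to $A_k$, and so requires $\|A_k-F'(x^*)\|$ to be below a small constant. The statement omits this requirement, and **without it the second and third assertions are false**, even for the three secant updates used in [2] (Example 4.2). We prove the first assertion for arbitrary $A_k$, and the other two under the closeness requirement. The stationarity result [2, Theorem 3.4] needs a similar correction (Example 4.1), while [2, Theorem 3.6] holds as printed.

The original proof passes through Clarke's generalized Jacobian, BD-regularity, perturbation theorems for the local method, semismoothness of $\nabla\Psi$, and Facchinei's unit step theorem [5]. The shortest alternative we know compares the residuals before and after a Newton-type step; see [4, 6] and [9, Theorem 4]. We borrow that comparison. Its usual inputs are the semismoothness of $\Phi$, the uniform invertibility of nearby generalized Jacobians, and an error bound. Here one would also need a perturbation argument for $A_k$.

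Our simplification is to let the point $x$ and the matrix $A$ tend to their limits together, working directly with the matrix $B$ that the algorithm builds. A sign argument gives $B^{-1}=O(1)$, and Euler's identity gives $\Phi(x)=B(x-x^*)+o(\|x-x^*\|)$. These two estimates take a few lines each and replace all the inputs above. No nonsmooth analysis is used, no cited result enters the proofs, and the three theorems need only $F\in C^1$.

Section 2 collects elementary facts about $\varphi$. Section 3 states the algorithm and proves the theorems, numbered as in [2]. Section 4 gives the counterexamples, and Section 5 closes with some remarks.

## 2 Preliminaries

Norms are Euclidean or the induced matrix norms, and $\|\cdot\|_F$ is the Frobenius norm. For a point $x^*$ under discussion, we write $J=F'(x^*)$. If $x^*$ solves the NCP, the indices split into
$$\alpha=\{i:x_i^*>0\},\qquad \beta=\{i:x_i^*=F_i(x^*)=0\},\qquad \gamma=\{i:F_i(x^*)>0\}.$$

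**Definition 2.1.** A solution $x^*$ is *R-regular* if $J_{\alpha\alpha}$ is nonsingular and $S=J_{\beta\beta}-J_{\beta\alpha}J_{\alpha\alpha}^{-1}J_{\alpha\beta}$ is a *P-matrix*. The latter means that $y=0$ is the only vector with $y_i(Sy)_i\le0$ for all $i$. Conditions on empty blocks are void.

The function $\varphi$ is smooth off the origin and positively homogeneous of degree one. Hence it satisfies Euler's identity
$$\varphi(u)=\nabla\varphi(u)^Tu\qquad(u\ne0),\tag{2.1}$$
and the set $K=\{\nabla\varphi(u):u\neq0\}=\{\nabla\varphi(u):\|u\|=1\}$ is compact. If $c=\lambda/2-1\in(-1,1)$ and $G$ denotes the square root in $\varphi$, then
$$\nabla\varphi(a,b)=\Big(\frac{a+cb}{G}-1,\ \frac{b+ca}{G}-1\Big),\qquad G^2=(a+cb)^2+(1-c^2)b^2 .$$
Thus $\partial_a\varphi\le0$, with equality exactly when $b=0<a$. By symmetry, $\partial_b\varphi\le0$, with equality exactly when $a=0<b$. In particular, *every element of $K$ is nonzero and has nonpositive entries.*

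For $x\in\mathbb R^n$ and $A\in\mathbb R^{n\times n}$, put $u_i=(x_i,F_i(x))$ and
$$B=D+EA,\qquad g=B^T\Phi(x),\tag{2.2}$$
where $D$ and $E$ are diagonal and $(D_{ii},E_{ii})=\nabla\varphi(u_i)$ if $u_i\ne0$. If $u_i=0$, we allow any $(D_{ii},E_{ii})\in K$. This includes the choice in [2, (2.6)], where the degenerate indices are understood to be those of the current point. All our estimates are uniform in this choice.

Since $K$ is bounded and $\varphi(u)=O(\|u\|)$, the function $\varphi^2/2$ is $C^1$, with gradient $\varphi\nabla\varphi$ off the origin and $0$ at the origin. So $\Psi$ is $C^1$, and
$$\nabla\Psi(x)=(D+EF'(x))^T\Phi(x)=g+(F'(x)-A)^TE\,\Phi(x).\tag{2.3}$$

## 3 Algorithm and Convergence

The method of [2] is as follows.

**Algorithm 3.1.**

**P.0.** Fix $\rho>0$, $p>2$, $\mu\in(0,1)$ and $\sigma\in(0,\frac12)$. Start at $k=0$ with a point $x^0$ and $A_0=F'(x^0)$.

**P.1.** Form $B_k=D_k+E_kA_k$ and $g^k$ from $(x^k,A_k)$ by (2.2). Stop if $g^k=0$.

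**P.2.** Look for a solution $d^k$ of
$$B_kd^k=-\Phi(x^k).\tag{3.1}$$
Keep it if $\rho\|d^k\|^p\le\|\Phi(x^k)\|^2$. If this test fails, or there is no solution, take $d^k=-g^k$.

**P.3.** With $\Delta_k=-(g^k)^Td^k$, let $t_k$ be the largest $t\in\{1,\mu,\mu^2,\dots\}$ satisfying
$$\Psi(x^k+td^k)\le\Psi(x^k)-\sigma t\Delta_k.\tag{3.2}$$

**P.4.** Put $s^k=t_kd^k$ and $x^{k+1}=x^k+s^k$. Choose $A_{k+1}$, increase $k$ and return to P.1.

The test in P.2 is that of [2], because (3.1) gives $\Delta_k=\|\Phi(x^k)\|^2$. According to the direction taken,
$$\Delta_k=\|\Phi(x^k)\|^2\ge\rho\|d^k\|^p\qquad\text{or}\qquad\Delta_k=\|g^k\|^2=\|d^k\|^2.\tag{3.3}$$

As in [2], the theorems concern infinite sequences. A *run* is an execution in which the algorithm never stops and every line search terminates. Along a run, $\Psi(x^k)$ is positive and decreasing.

### 3.1 Hypothesis

The update in P.4 is arbitrary unless stated otherwise. Where indicated, we assume at a point $x^*$ that

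**H($\delta$).** $\ \|A_k-F'(x^*)\|\le\delta$ for all large $k$.

Up to the choice of norm, this is the condition on $A$ in Theorems 2.2 and 2.3 and Lemma 3.2 of [2], on which the convergence proofs there rely.

### 3.2 Convergence

We begin with the two estimates. The first adapts the standard P-matrix argument [6, 7]. The second rests on homogeneity, the familiar reason why functions such as $\varphi$ are semismooth.

**Lemma 3.2.** *If $x^*$ is an R-regular solution, then $B^{-1}$ exists and is uniformly bounded for $(x,A)$ near $(x^*,J)$.*

*Proof.* Otherwise there are pairs $(x,A)\to(x^*,J)$ and unit vectors $v$ with $Bv\to0$. Passing to a subsequence, we obtain in the limit
$$D_{ii}v_i+E_{ii}(Jv)_i=0,\qquad (D_{ii},E_{ii})\in K,\qquad\|v\|=1,$$
with $D_{ii}=0$ on $\alpha$ and $E_{ii}=0$ on $\gamma$. Elements of $K$ are nonzero and nonpositive, so
$$(Jv)_\alpha=0,\qquad v_\gamma=0,\qquad v_i(Jv)_i\le0\quad(i\in\beta).$$
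The first two relations give $v_\alpha=-J_{\alpha\alpha}^{-1}J_{\alpha\beta}v_\beta$ and $(Jv)_\beta=Sv_\beta$. The third then forces $v_\beta=0$. Hence $v=0$, a contradiction. □

**Lemma 3.3.** *If $x^*$ is a solution, then, as $(x,A)\to(x^*,J)$,*
$$\Phi(x)=B(x-x^*)+o(\|x-x^*\|).$$

*Proof.* Let $u_i^*=(x_i^*,F_i(x^*))$, a zero of $\varphi$. Then
$$\varphi(u_i)=(D_{ii},E_{ii})\cdot(u_i-u_i^*)+o(\|u_i-u_i^*\|).$$
If $u_i^*\ne0$, this holds because $\varphi$ is $C^1$ near $u_i^*$. If $u_i^*=0$, it holds with no remainder, by (2.1) when $u_i\neq0$ and trivially when $u_i=0$. Now substitute $F(x)-F(x^*)=A(x-x^*)+o(\|x-x^*\|)$ and recall that $K$ is bounded. □

The next theorem uses the usual Armijo argument. It is not needed for the main theorem.

**Theorem 3.4.** *For each $x^*\in\mathbb R^n$ there is $\delta>0$ such that, if a run satisfying H($\delta$) accumulates at $x^*$, then $\nabla\Psi(x^*)=0$. Moreover, if $A_k-F'(x^k)\to0$ along a run, all its accumulation points are stationary for $\Psi$.*

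*Proof.* Suppose $\nabla\Psi(x^*)\ne0$, so that $\Phi(x^*)\ne0$. By (2.3), $g\to\nabla\Psi(x^*)$ as $(x,A)\to(x^*,J)$. By (3.3), for $(x,A)$ near $(x^*,J)$ the direction $d$ from P.2 is bounded and $\Delta=-g^Td$ is at least some $m>0$. The mean value theorem gives a point $z$ between $x$ and $x+td$ with
$$\frac{\Psi(x+td)-\Psi(x)}t=-\Delta+(\nabla\Psi(z)-g)^Td .$$
The last term tends to $0$ as $(x,A,t)\to(x^*,J,0)$, so it is eventually below $(1-\sigma)m$.

Hence there are $\delta>0$ and $\tau=\mu^l$ such that $t=\tau$ satisfies (3.2) whenever $\|x^k-x^*\|\le\delta$ and $\|A_k-J\|\le\delta$. Each such iteration lowers $\Psi\ge0$ by at least $\sigma\tau m$, so there are only finitely many. Both assertions follow. □

**Definition 3.5.** An accumulation point is *isolated* if some neighborhood of it contains no other accumulation point.

The following proof is the classical one for sequences whose steps tend to zero (compare [10]).

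**Theorem 3.6.** *A run with an isolated accumulation point $x^*$ converges to $x^*$.*

*Proof.* By (3.2), $\sum t_k\Delta_k<\infty$. By (3.3) and $t_k\le1$, we have $t_k\Delta_k\ge\min\{\rho\|s^k\|^p,\|s^k\|^2\}$. So $s^k\to0$.

Choose $r>0$ so that $x^*$ is the only accumulation point with $\|x-x^*\|\le2r$. For large $k$, the iterates avoid the compact shell $r\le\|x-x^*\|\le2r$, and the steps are too short to cross it. The run enters the inner ball infinitely often, so it eventually stays there. Being bounded with a single accumulation point, it converges. □

We now prove the main theorem.

**Theorem 3.7.** *Let $x^*$ be an R-regular solution. There is $\delta>0$, depending only on $F$, $x^*$ and the parameters of the algorithm, such that every run accumulating at $x^*$ has the following properties.*

*(a) The run converges to $x^*$, whatever the matrices $A_k$.*

*(b) If H($\delta$) holds, then for all large $k$ the matrix $B_k$ is nonsingular, $d^k=-B_k^{-1}\Phi(x^k)$ and $t_k=1$.*

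*Proof.* The two lemmas with $A=J$ give constants $c_1,c_2>0$ such that, near $x^*$,
$$c_1\|x-x^*\|\le\|\Phi(x)\|\le c_2\|x-x^*\|.\tag{3.4}$$

(a) The decreasing sequence $\Psi(x^k)$ tends to $\Psi(x^*)=0$, so every accumulation point is a zero of $\Phi$. By (3.4), $x^*$ is an isolated zero, and Theorem 3.6 applies.

(b) Let $(x,A)\to(x^*,J)$ and $d=-B^{-1}\Phi(x)$. By the two lemmas,
$$d=O(\|\Phi(x)\|),\qquad x+d-x^*=B^{-1}\big(B(x-x^*)-\Phi(x)\big)=o(\|x-x^*\|).$$
Then (3.4) gives $\Psi(x+d)=o(\Psi(x))$. Since $p>2$ and $\sigma<\frac12$, there is $\delta>0$ such that $\|x-x^*\|\le\delta$ and $\|A-J\|\le\delta$ imply that $B$ is nonsingular and
$$\rho\|d\|^p\le\|\Phi(x)\|^2,\qquad\Psi(x+d)\le(1-2\sigma)\Psi(x).\tag{3.5}$$
The first inequality is the test in P.2. The second is (3.2) with $t=1$, because $\Delta=2\Psi(x)$. By (a) and H($\delta$), both hold at $(x^k,A_k)$ for all large $k$. □

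This finishes the proof of the main theorem. As a supplement, we show that for the "good" Broyden update
$$A_{k+1}=A_k+\frac{\big(F(x^{k+1})-F(x^k)-A_ks^k\big)(s^k)^T}{\|s^k\|^2}$$
closeness is needed only to secure the direction. We use the Frobenius norm estimate of Broyden, Dennis and Moré [3] and an averaging argument like that of Li and Fukushima [8].

**Proposition 3.8.** *Let a run with the good Broyden update accumulate at an R-regular solution $x^*$, and let $\|F'(x)-J\|=O(\|x-x^*\|)$ near $x^*$. If $d^k$ solves (3.1) for all large $k$, then $t_k=1$ for all large $k$ and $x^k\to x^*$ superlinearly.*

*Proof.* Put $e^k=x^k-x^*$, $M_k=A_k-J$ and $\theta_k=\|M_kd^k\|/\|d^k\|$. By Theorem 3.7(a), $e^k\to0$. Write (3.1) as
$$(D_k+E_kJ)d^k=-\Phi(x^k)-E_kM_kd^k.$$
The lemmas with $A=J$ give $\|e^k+d^k\|\le o(\|e^k\|)+C\theta_k\|d^k\|$ for a constant $C$. Since $\|d^k\|\le\|e^k+d^k\|+\|e^k\|$,
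$$\|e^k+d^k\|\le\big(o(1)+2C\theta_k\big)\|e^k\|\qquad\text{whenever } C\theta_k\le\tfrac12.\tag{3.6}$$
By (3.4), there is $\theta>0$ such that, for large $k$,
$$\theta_k\le\theta\quad\Longrightarrow\quad t_k=1\ \text{ and }\ \Psi(x^{k+1})\le(1-2\sigma)\Psi(x^k).\tag{3.7}$$

Let $r^k=F(x^{k+1})-F(x^k)-Js^k$. The matrix $M_{k+1}$ agrees with $M_k$ on $(s^k)^\perp$ and maps $s^k$ to $r^k$. Therefore
$$\|M_{k+1}\|_F^2=\|M_k\|_F^2-\theta_k^2+\|r^k\|^2/\|s^k\|^2 .$$
The last term is $O(\|e^k\|^2+\|e^{k+1}\|^2)=O(\Psi(x^k))$. Summing, we get
$$\sum_{k<m}\theta_k^2\le\|M_0\|_F^2+C'\sum_{k<m}\Psi(x^k).\tag{3.8}$$
The right side is $o(m)$, so for large $m$ at least half of the indices $k<m$ are covered by (3.7). Thus $\Psi(x^m)\le(1-2\sigma)^{m/2}\Psi(x^0)$, and the right side of (3.8) is bounded. Hence $\theta_k\to0$, and (3.6) and (3.7) give both conclusions. □

## 4 Counterexamples

The following examples refute Theorems 3.4 and 3.7 of [2] as printed. In both, $F$ is quadratic and the NCP is solvable, so assumptions A1–A3 of [2] hold. We take $\lambda=2$, $\rho=1$, $p=3$, $\mu=\frac15$ and any $\sigma\in(0,\frac12)$.

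In each example, $F$ is affine along a line $x(u)=x^*+(u,0)$, and $x^0=x(1)$. The matrix $A_0=F'(x^0)$ then satisfies the secant equation for any two points of the line. While the iterates remain on the line, *every least change secant update leaves $A_0$ unchanged*. This covers both Broyden updates and Schubert's update.

Put $\psi(u)=\Psi(x(u))$. We will check, for $0<u\le1$ and $A=A_0$, that:

- (i) step P.2 selects $d=-g=(-\psi'(u),0)$;
- (ii) $4u\le\psi'(u)<5u$ and $\psi''(u)\le5$;
- (iii) $\psi(w)>\psi(u)$ for all $w\le-3u$.

These facts determine the run. The step $t=1$ leads to $u-\psi'(u)\le-3u$ and is rejected. The step $t=\frac15$ leads to $u_+=u-\psi'(u)/5\in(0,u/5]$. It is accepted, since Taylor's formula gives
$$\psi(u_+)\le\psi(u)-\tfrac1{10}\psi'(u)^2\le\psi(u)-\tfrac\sigma5\psi'(u)^2.$$
By induction, the algorithm produces an infinite run converging to $x^*$, with $A_k=A_0$, $d^k=-g^k$ and $t_k=\frac15$ for all $k$.

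**Example 4.1 (a nonstationary limit).** Let
$$F(x)=(x_1-2-2x_1x_2,\ x_2^2-x_2),\qquad x^*=(-1,1).$$
The point $(2,0)$ solves the NCP. We have $F(x(u))=(-1-u,0)$ and $A_0=\operatorname{diag}(-1,1)$. With $r=\sqrt{2+2u^2}$ and $h=r+2$,
$$\Phi(x(u))=(h,0),\qquad B=\operatorname{diag}(h',-1),\qquad h'=2u/r.$$

For $0<u\le1$ we have $0<h'\le1$. The solution of (3.1) then satisfies $\|d\|^3\ge h^3>h^2=\|\Phi\|^2$ and is rejected. As $g=(hh',0)$, this proves (i). Next, $\psi'=(2+4/r)u$ and $\psi''=2+8/r^3$ with $\sqrt2<r\le2$, which proves (ii). Finally, $\psi$ is a strictly increasing function of $|u|$, which proves (iii).

So $x^k\to x^*$. However, (2.3) gives
$$\frac{\partial\Psi}{\partial x_2}(x^*)=-(2+\sqrt2)^2\ne0 .$$
Since $A_k$ is constant, boundedness of the approximations cannot replace the smallness of $\delta$ in Theorem 3.4.

**Example 4.2 (no quasi-Newton direction and no unit step).** Let
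$$F(x)=\big(x_1-1,\ 1-x_1+x_2(\tfrac32-x_1)\big),\qquad x^*=(1,0).$$
Then $x^*$ is a solution with $\alpha=\{1\}$ and $\beta=\{2\}$, and
$$J=\begin{pmatrix}1&0\\-1&\frac12\end{pmatrix},\qquad A_0=\begin{pmatrix}1&0\\-1&-\frac12\end{pmatrix}.$$
Since $J_{\alpha\alpha}=1$ and $S=\frac12$, the solution is R-regular.

On the line, $F(x(u))=(u,-u)$. The first component of $\Phi$ is
$$h(u)=\sqrt{1+2u+2u^2}-1-2u,$$
which is strictly convex and strictly decreasing on $\mathbb R$, with $h(0)=0$ and $h'(0)=-1$. For $u>0$ we therefore have $-u<h<0$ and $-1<h'<0$. Also $\nabla\varphi(0,-u)=(-1,-2)$, so
$$\Phi(x(u))=\begin{pmatrix}h\\2u\end{pmatrix},\qquad B=\begin{pmatrix}h'&0\\2&0\end{pmatrix},\qquad g=\begin{pmatrix}hh'+4u\\0\end{pmatrix}.$$

Solvability of (3.1) would require $h=uh'$, which strict convexity excludes. Since $\psi'=hh'+4u$, this proves (i). The bounds $0<hh'<u$ and $\psi''=(h')^2+hh''+4\le5$ prove (ii). For $w\le-3u$, convexity gives $h(w)\ge-w\ge3u$. Hence $\psi(w)\ge\frac92u^2>\frac52u^2>\psi(u)$, which proves (iii).

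The run thus converges to an R-regular solution, although (3.1) is never solvable and the unit step is never accepted.

## 5 Final Remarks

Theorems 3.4, 3.6 and 3.7 use neither the $SC^1$ assumption A2 nor the Lipschitz-type assumption A3 of [2]. The latter appears only in Proposition 3.8. We also avoid [2, Lemma 3.3], whose proof takes $\|\Phi(x^k)\|=o(\|d^k\|)$. Under the hypotheses of Theorem 3.7(b), Lemma 3.2 shows that these two quantities have the same order.

Both counterexamples exploit the fact that a secant update learns nothing about $F'$ in directions the iterates never explore. Conclusions free of a hypothesis such as H($\delta$) would therefore require further assumptions on $F$ or a safeguard in the algorithm.
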